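# Learning to Act Safely with Bounded Lifetime Damage under Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an agent can learn to act safely with bounded total damage over an infinite life, even when its environment is neither Markov nor stationary and no controller is perfectly safe. The agent observes the system through $n$ cells, has $K$ actions, and is given $N$ candidate controllers. We assume only that one unknown controller admits an unknown supermartingale barrier of height $M$ on the cells. We give a model-free algorithm whose expected lifetime damage, along a single trajectory, is $O(nKM\log N)$. The bound involves no horizon, lag, mixing time or smallest transition probability, and it is optimal up to a factor $\log K$. The same holds, with an extra factor $1/\varepsilon$, when a positive damage rate must be met up to relative slack $\varepsilon$.

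We then consider Markov decision processes (MDPs) driven by an unobserved adversary. If an informed controller can keep the expected damage finite from every state, so can a learner that knows nothing, at a polynomial price. If the adversary moves simultaneously with the agent, the price also grows as $\log\log(1/\rho)$ in the smallest transition probability $\rho$, and this order is exact.

**Index Terms.** Safe learning, uncertain systems, stochastic games, barrier certificates, randomized algorithms.

## I. Introduction

A system that learns while it operates will sometimes fail. Castellano, Min, Bazerque and Mallada [1] argued that the safety cost of learning, unlike regret, need not grow with time. They proved this for multi-armed bandits and for finite MDPs.

Their MDP guarantee needs a fixed Markov kernel, a simulator that samples any state-action pair, and a lower bound $\rho$ on nonzero transition probabilities. It is useful only when some policy meets the damage constraint with probability one. A physical system may lack all four properties. Its disturbances are unmeasured and change over time, its state is seen through a grid on which the dynamics are not Markov, and its best controller carries some risk.

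When the model is known, such systems are verified with stochastic barrier certificates [3]. We prove that the existence of a certificate is enough for learning with bounded damage, although the learner is told neither the model, nor the certificate, nor the controller to which it belongs.

### A. Contributions

Our main result is a new algorithm, the Relay Learner, with a damage bound that holds at all times in arbitrary environments (Theorem 1). A lower bound matches it in every parameter up to $\log K$ (Theorem 2).

For uncertain MDPs, we obtain expected lifetime damage $O(n^2K\log K)$ times the larger of one and the informed worst-case optimum (Theorem 3). For simultaneous disturbances, we show that no bound independent of $\rho$ exists, and we determine the dependence on $\rho$ (Theorem 4). Finally, bounded damage is compatible with nearly optimal reward (Corollary 2).

### B. Related work

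**Almost sure constraints** are studied in [1], [2], with a simulator and sample bounds proportional to $1/\rho$.

**Horizon-free learning** in a fixed MDP was achieved in [4], [5]. The recent bound of [6] has an optimal leading term and an additive term of order $n^8K^3$. For average reward, [7] gives variance-dependent regret whose additive term is of order $n^2K$ times the bias span, up to logarithms of the running time. These methods estimate a transition kernel. In our setting there is no fixed kernel to estimate.

**Adversarial and non-Markov environments** are treated in [8] for observed opponents, in [9], [10] for unobserved opponents in episodic problems, and in [11] for aggregated states. Their bounds grow polynomially with time and depend on a horizon, diameter or averaging time. To our knowledge, no earlier work gives a polynomial bound on lifetime damage in these models when the best controller can itself fail.

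**Prediction with expert advice** supplies importance-weighted multiplicative updates [12] and experts that are charged only while awake [13]. Building a virtual trajectory from transitions recorded at different times is used for offline evaluation in [14]. The new ingredient here is an online rule that advances the virtual trajectories of a fixed fraction of all candidates at every step.

### C. Outline of the paper

Section II presents the model, the algorithm and the matching bounds. Section III applies them to MDPs with disturbances. Section IV concludes, and the appendices contain the longer proofs.

## II. Learning with an unknown certificate

### A. Problem formulation

Let $\mathcal S$ be a set of $n$ *cells* and $\mathcal A$ a set of $K\ge2$ actions. There are $N\ge2$ candidate controllers. Round $t=0,1,\dots$ proceeds as follows.

1. The learner sees the cell $S_t$ and the advice $\pi_t^1,\dots,\pi_t^N$ of the controllers, each a distribution on $\mathcal A$.
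2. For each action $a$, the environment fixes a hidden law $p_t(\cdot\mid a)$ on $[0,1]\times\mathcal S$.
3. The learner draws $A_t$ with fresh randomness. It observes the damage and the next cell, $(D_{t+1},S_{t+1})\sim p_t(\cdot\mid A_t)$.

The advice and the laws $p_t$ may depend on the whole past, on hidden variables, and on the learner's algorithm. In particular, the controllers may use a continuous state of which $S_t$ is only a quantization. We write $\mathcal F_t$ for everything determined before $A_t$ is drawn.

**Definition 1 (Certified controller).** Let $\mu\in[0,1]$ and $M\ge1$. Controller $i$ is *$(\mu,M)$-certified* if there is a function $h:\mathcal S\to[0,M]$ such that, in every round and whatever actions were taken before,
$$
\sum_a\pi^i_t(a)\,\mathbb E_{(d,s')\sim p_t(\cdot\mid a)}\big[d+h(s')\big]\le h(S_t)+\mu. \tag{1}
$$

Following such a controller for $T$ rounds causes expected damage at most $\mu T+M$. As in [1], the rate $\mu$ is a specification given to the learner.

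**Definition 2 (Excess damage).** For a slack $\varepsilon\in(0,1]$, let
$$
E_\varepsilon=\sup_{T\ge0}\Big(\sum_{t=1}^TD_t-(1+\varepsilon)\mu T\Big).
$$
For $\mu=0$ this is the *lifetime damage* $\sum_{t\ge1}D_t$.

**Remark 1.** Suppose damage is binary and each failure resets the system to a cell $s_0$. In an MDP, let $f(s)$ be the probability that a given stationary policy ever fails from $s$, and let $v=1-f(s_0)>0$. Then $h=f/v$ shows that the policy is $(0,1/v)$-certified. The flawless setting of [1] corresponds to $v=1$.

We count damage, whereas the exposure of [1] counts visits to unsafe actions. Visits cannot be bounded independently of $\rho$, because an action that fails with probability $\rho$ looks safe for about $1/\rho$ trials.

### B. The Relay Learner

The difficulty is to assign blame. Damage may arrive arbitrarily long after the action that caused it, and a past transition says nothing about the law of the next one.

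To get around this, we place a weighted copy of every controller in every cell. A copy waits until the system is in its cell and plays its advice. It may then ride with the system to the next cell, and it is charged for the damage on that step. Each copy thus traces a connected path that follows its own advice, and (1) telescopes along that path however long the copy waits between rides.

The learner carries the same total weight on every step. It therefore leaves in each cell as much weight as it found there, and every unit of damage is charged to a fraction of order $1/(nK)$ of all the weight. The next lemma keeps the carried weight constant even when the advice is randomized. It is a form of matrix scaling [15].

**Lemma 1.** For any probability vector $(P_i)$ and distributions $\pi^i$ on $\mathcal A$, there are a distribution $q$ on $\mathcal A$ and numbers $k_i\in[0,1]$ such that, for all $i$ and $a$,
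$$
k_i\pi^i(a)\le q(a),\qquad \sum_jP_jk_j\pi^j(a)=\frac{q(a)}K. \tag{2}
$$

*Proof.* First suppose all $\pi^i(a)\ge\pi_{\min}>0$. For positive vectors $q$, put
$$
F(q)=\sum_iP_i\log\sum_a\frac{\pi^i(a)}{q(a)}+\frac1K\sum_a\log q(a).
$$
This function is invariant under scaling, and $F(q)\ge\log\pi_{\min}+K^{-1}\log(\max q/\min q)$. Hence it has a global minimizer $q$ in the interior of the simplex.

Set $k_i=1/\sum_a(\pi^i(a)/q(a))$. The inequality in (2) is immediate, and summing it over $a$ gives $k_i\le1$. The equality is the condition $\partial F/\partial q(a)=0$. For general advice, approximate by positive distributions and take a limit point of $(q,k)$. ∎

For deterministic advice, one can simply let $q$ be the point mass on an action of largest weight $P^*\ge1/K$. Its supporters get $k_i=1/(KP^*)$, and all others get $k_i=0$.

The algorithm uses the parameters
$$
\gamma=\frac1{4K},\qquad Z=n+\gamma,\qquad\lambda=\frac{\varepsilon}{12M},\qquad\nu=e^{\lambda M}(e^{\lambda\mu}-1),
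$$
and the cell masses $c_t(s)=1+\gamma\mathbf 1\{s=S_t\}$, which sum to $Z$.

**Algorithm 1 (Relay Learner).** *Input:* $\mu,M,\varepsilon$. Initialize $w_0(i,s)=c_0(s)/N$. For $t=0,1,\dots$:

1. Apply Lemma 1 to $P_i=w_t(i,S_t)/(1+\gamma)$ and the current advice, obtaining $(q,k)$.
2. Play $A_t\sim q$ and observe $(D_{t+1},S_{t+1})$.
3. Compute the riding weights, the overall shares and the charge:
$$
r_i=\frac{P_ik_i\pi_t^i(A_t)}{4q(A_t)},\qquad \bar w_i=\frac1Z\sum_sw_t(i,s),\qquad x=1-e^{-\lambda D_{t+1}}.
$$
4. Set $w_{t+1}=\tilde w/(1+\gamma\nu/Z)$, where
$$
\tilde w(i,s)=w_t(i,s)-r_i\mathbf 1\{s=S_t\}+\big[(1-x)r_i+\gamma x\bar w_i\big]\mathbf 1\{s=S_{t+1}\}+\nu r_i\frac{c_{t+1}(s)}Z .
$$

In step 4 the riders move and lose a fraction $x$ of their weight. The lost weight is returned to all controllers in proportion to their shares. The last term credits the riders with the allowed rate $\mu$, and it vanishes when $\mu=0$.

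By (2), $\sum_ir_i=\gamma$ and $r_i\le w_t(i,S_t)/4$. By induction, all weights stay positive and $\sum_iw_t(i,s)=c_t(s)$ for all $t$ and $s$. So $P$ is a probability vector, as step 1 requires.

### C. Performance analysis

**Theorem 1.** Suppose some controller is $(\mu,M)$-certified. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$
\sum_{t=1}^TD_t\le(1+\varepsilon)\mu T+\frac{120\,nKM}{\varepsilon}\log\frac N\delta\qquad\text{for all }T. \tag{3}
$$
Consequently, $\mathbb E[E_\varepsilon]\le120\,nKM(1+\log N)/\varepsilon$.

*Proof.* Let controller $i$ have certificate $h$. Put
$$
W(s)=e^{-\lambda h(s)},\qquad X_t=\sum_sw_t(i,s)W(s),\qquad b=\frac\varepsilon6,\qquad\kappa=\frac{\gamma\lambda}Z .
$$
We have $\lambda(M+1)\le b\le1/6$ and $\kappa\le b$. Since $W\in[e^{-\lambda M},1]$,
$$
X_0\ge Ze^{-b}/N,\qquad X_t\le Z,\qquad\bar w_i\ge X_t/Z. \tag{4}
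$$
We show that damage makes $X_t$ grow exponentially, which (4) allows only for so long.

*Step 1: one round.* Write $s=S_t$, $s'=S_{t+1}$ and $D=D_{t+1}$. Define
$$
z=\lambda\big(\mu+h(s)-D-h(s')\big),\qquad\varphi=\frac{r_iW(s)}{X_t},\qquad\xi_t=\varphi\,(e^z-1).
$$
Then $|z|\le b$, $0\le\varphi\le1/4$ and $0<1+\xi_t\le e^b$. The update rule gives
$$
\Big(1+\frac{\gamma\nu}Z\Big)X_{t+1}\ge X_t+r_i\Big[e^{-\lambda D}W(s')+\nu e^{-\lambda M}-W(s)\Big]+\gamma x\bar w_iW(s').
$$
Since $\nu e^{-\lambda M}=e^{\lambda\mu}-1$ and $e^{-\lambda D}W(s')\le1$, the bracket is at least
$$
e^{\lambda\mu}e^{-\lambda D}W(s')-W(s)=W(s)(e^z-1).
$$
Since $x\ge\lambda De^{-\lambda}$, the last term is at least $\kappa e^{-b}DX_t$. Therefore
$$
\Big(1+\frac{\gamma\nu}Z\Big)\frac{X_{t+1}}{X_t}\ge1+\xi_t+\kappa e^{-b}D\ge(1+\xi_t)(1+\kappa e^{-2b}D).
$$
Now use $\log(1+u)\ge ue^{-u}$ for $u\ge0$, and $\gamma\nu/Z\le\kappa e^b\mu$. This yields
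$$
\log\frac{X_{t+1}}{X_t}\ge\log(1+\xi_t)+\kappa\big(e^{-3b}D_{t+1}-e^b\mu\big). \tag{5}
$$

*Step 2: a supermartingale.* For $|z|\le1/6$,
$$
e^z-1-z\ge\tfrac12e^{-1/6}z^2\ge\tfrac14e^{1/6}z^2\ge\varphi z(e^z-1).
$$
Hence
$$
(1-\varphi z)(1+\xi_t)=1+\varphi\big[e^z-1-z-\varphi z(e^z-1)\big]\ge1,
$$
that is, $(1+\xi_t)^{-1}\le1-\varphi z$.

We can write $\varphi=\alpha\,k_i\pi^i_t(A_t)/q(A_t)$, where $\alpha\ge0$ is $\mathcal F_t$-measurable. By (2), $k_i\pi^i_t(a)=0$ whenever $q(a)=0$. So (1) gives
$$
\mathbb E[\varphi z\mid\mathcal F_t]=\alpha k_i\sum_a\pi_t^i(a)\,\mathbb E_{p_t(\cdot\mid a)}[z]\ge0.
$$
Thus $Y_T=\prod_{t<T}(1+\xi_t)^{-1}$ is a nonnegative supermartingale with $Y_0=1$. By Ville's maximal inequality, $\sup_TY_T\le1/\delta$ with probability at least $1-\delta$.

*Step 3: conclusion.* On that event, sum (5) and use (4). For every $T$,
$$
\sum_{t=1}^TD_t-e^{4b}\mu T\le\frac{e^{3b}}\kappa\Big(\log\frac N\delta+b\Big).
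$$
Here $e^{4b}\le1+\varepsilon$, $e^{3b}\le1.65$, $1/\kappa\le54\,nKM/\varepsilon$ and $b\le\frac14\log N$. This proves (3). Integrating the tail gives the bound in expectation. ∎

When $\mu=0$, the height of the certificate need not be known.

**Corollary 1 (Finite lifetime damage).** There is a learner, not given $M$, such that whenever some controller is $(0,M)$-certified,
$$
\mathbb E\sum_{t\ge1}D_t\le726\,nKM\log(4N).
$$
In particular, if damage is binary, only finitely many failures occur, with probability one.

*Proof.* For $j=0,1,\dots$, run Algorithm 1 afresh with $\mu=0$, $\varepsilon=1$ and height $2^j$. End run $j$ when its damage exceeds $120\,nK2^j\log(4N)$. Run $j$ then causes damage at most $121\,nK2^j\log(4N)$.

Let $j_0=\lceil\log_2M\rceil$. By Theorem 1, each run $j\ge j_0$ ends with conditional probability at most $1/4$. The expected sum of $2^j$ over the runs that are started is therefore at most
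$$
2^{j_0}+2^{j_0}\sum_{l\ge0}2^{-l}\le6M. \qquad ∎
$$

### D. Optimality of the bound

**Theorem 2.** There is a universal $c>0$ such that the following holds for $n\ge3$, $K\ge2$, $M\ge1$ and $N\ge(nK)^2$.

1. For every learner, there is an environment with a $(0,M)$-certified controller in which
$$\mathbb E\sum_tD_t\ge c\,nKM\,\frac{\log N}{\log K}.$$
2. For every $\varepsilon\in(0,1]$, there is $\mu>0$ such that, for every learner, some environment with a $(\mu,M)$-certified controller has
$$\mathbb E[E_\varepsilon]\ge\frac{c\,nKM}{\varepsilon}\,\frac{\log N}{\log K}.$$

Both parts hold with binary damage and deterministic advice, even if the learner knows $\mu$ and $M$.

*Proof.* See Appendix A. ∎

## III. Assured learning under disturbances

We now take the cells to be the states of a finite system, and we build the candidate controllers ourselves. Define
$$
J^*(s)=\inf_{\text{controller}}\ \sup_{\text{disturbance}}\ \mathbb E\Big[\sum_{t\ge1}D_t\,\Big|\,S_0=s\Big],
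$$
where both sides know the model and may use the whole history. We assume $J^*\le M$ at every state, with $M\ge1$. Some such recoverability is needed, since a learner cannot avoid an unknown trap that causes damage forever. The learner never observes the disturbance.

### A. Disturbances that see the action

Each pair $(s,a)$ has an arbitrary unknown nonempty set $\mathcal P(s,a)$ of laws of $(d,s')$. After seeing the action, the disturbance picks a law from this set.

Ordinary MDPs are the case of singletons. A gridded continuous system, such as the robot simulated in [1], is also of this form: $\mathcal P(s,a)$ collects the laws arising from all points of cell $s$.

**Theorem 3.** There is a learner that knows only $\mathcal S$ and $\mathcal A$ and, against every disturbance, has
$$
\mathbb E\sum_{t\ge1}D_t=O\big(n^2KM\log K\big).
$$

*Proof.* Define
$$
(\mathcal Th)(s)=\min_a\sup_{p\in\mathcal P(s,a)}\mathbb E_p[d+h(s')].
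$$
By backward induction, the disturbance can force expected damage arbitrarily close to $(\mathcal T^j0)(s)$ in $j$ rounds, against any controller. Hence $\mathcal T^j0\le J^*\le M$.

The operator $\mathcal T$ is monotone and 1-Lipschitz in the maximum norm. So $\mathcal T^j0$ increases to a fixed point $h\le M$. The deterministic stationary policy attaining the minimum in $\mathcal Th$ is $(0,M)$-certified. Apply Corollary 1 to the $N=K^n$ deterministic stationary policies. ∎

### B. Simultaneous disturbances

Now a disturbance $u$ from a finite set is chosen at the same time as the action. The outcome $(d,s')\in\{0,1\}\times\mathcal S$ follows an unknown kernel $p(\cdot\mid s,a,u)$ whose nonzero entries are at least $\rho$, with $\rho\le1/4$. Safety may now require randomizing with very small probabilities, and finding their order of magnitude has a cost.

**Theorem 4.**

1. A learner that knows $M$ and $\rho$ can guarantee
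$$\mathbb E\sum_tD_t=O\Big(n^2K^2M\big(nK+\log\log(M/\rho)\big)\Big).$$
2. For all sufficiently small $\rho$ and every learner, there are a game with $n=K=2$ and $M=1$, and a disturbance strategy, for which
$$\mathbb E\sum_tD_t=\Omega\big(\log\log(1/\rho)\big).$$

*Proof.* See Appendices B and C. ∎

### C. Learning safely while collecting rewards

We return to the general model of Section II and suppose each outcome also carries a reward $R_{t+1}\in[0,1]$. The next result extends to this model the trade-off among optimality, exposure and time proposed in [1].

**Corollary 2.** Suppose one controller is both $(0,M)$-certified for the damage and $(1-g,H)$-certified for the signal $1-R$. Let $\Lambda=120\,nKM\log(N/\delta)$, let $1/\varepsilon$ be a positive integer, and let $T\ge\Lambda H/\varepsilon^3$. There is a learner, given $T,M,\varepsilon,\delta$ but not $g$ or $H$, that with probability at least $1-\delta$ achieves
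$$
\sum_{t=1}^TD_t\le\frac{7\Lambda}{\varepsilon^3},\qquad\frac1T\sum_{t=1}^TR_t\ge g-6\varepsilon .
$$

*Proof.* Let $\eta=\Lambda/(\varepsilon^3T)\le1/H$ and $C_t=(D_t+\eta(1-R_t))/2\in[0,1]$. Combining the two certificates with the same weights shows that the controller is $(\eta(1-g)/2,M)$-certified for $C$.

For $j=1,\dots,1/\varepsilon$, run Algorithm 1 on the signal $C$ with $\mu_j=\eta j\varepsilon/2$. Move to the next $j$ when (3) is violated. Let $j^*\ge1$ be the first index with $j^*\varepsilon\ge1-g$. With probability at least $1-\delta$, run $j^*$ is either never reached or never violates (3).

On that event, we sum over the runs. Each overshoots (3) by at most one, so
$$
\sum_{t=1}^T\big(D_t+\eta(1-R_t)\big)\le(1+\varepsilon)\eta j^*\varepsilon T+\frac2\varepsilon\Big(\frac\Lambda\varepsilon+1\Big)\le\eta T(1-g+6\varepsilon).
$$
Both terms on the left are nonnegative, and the two claims follow. ∎

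## IV. Conclusions

Bounded damage during learning does not depend on Markov dynamics, a simulator or a flawless policy. A barrier certificate on $n$ cells suffices, and the optimal lifetime damage is $nKM\log N$ up to constants and a factor $\log K$.

Two questions remain open. First, Algorithm 1 stores $nN$ weights, so the learners of Theorems 3 and 4 are not computationally efficient. Second, Theorem 2 concerns general controller classes. For the full tabular class of Theorem 3, we know only the lower bound $\Omega(nKM)$ of Remark 2.

## Appendix

### A. Proof of Theorem 2

*Construction.* Let $Q=\lfloor(n-1)/2\rfloor\ge n/4$ and $m=\lfloor\log_K(N/Q)\rfloor\ge\frac12\log_KN$. Fix a multiple $\tau$ of 8 and probabilities $p_0<p_1$. There are $Q$ corridor cells, $Q$ rooms and one pit. The system starts in corridor cell 1.

- In corridor cell $j$, action 1 enters room $j$, and the other actions lead to corridor cell $j+1$. In corridor cell $Q$, every action enters room $Q$.
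- A round in a room is a *visit*. A *right* action fails with probability $p_0$, and a *wrong* action fails with probability $p_1$. A failure leads to the pit. Otherwise the system stays in the room.
- Each round in the pit causes damage 1 and leads to corridor cell 1 with probability $1/M$. Otherwise the system stays in the pit. No other cell causes damage.

The first $m\tau$ visits to each room form $m$ stages of $\tau$ visits. Each stage of each room has one right action, drawn independently and uniformly. After its last stage a room is *exhausted*, and all its actions are wrong. The exception is a uniformly random *good* room $j^*$, which keeps its last right action forever.

Controllers are indexed by $(j,a_1,\dots,a_m)$, with duplicates added to reach $N$. Such a controller heads for room $j$. In any room it advises $a_l$ during stage $l$, and $a_m$ after exhaustion.

Consider the controller indexed by the good room and its right actions. It is $(\mu,M)$-certified with $\mu=Mp_0$: take $h=0$ on the good room and on corridor cells $1,\dots,j^*$, and $h=M$ elsewhere.

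*Counting wrong visits.* Consider the first $U=Qm\tau/8$ visits, first in the auxiliary environment that has no good room. We use the change of measure of [12].

Fix one stage of one room, and condition on the right actions of all other stages. Let $\mathbb P_a$ be the law when $a$ is right in this stage, and $\mathbb P_0$ the law when no action is. Let $v$ count the visits in this stage, and $v_a$ those that play $a$. The variable $v_a-v/K$ ranges over an interval of length $\tau$, and it sums to zero over $a$. Hence
$$
\frac1K\sum_a\mathbb E_a\Big[v_a-\frac vK\Big]\le\tau\Delta,\qquad\text{where }\Delta=\frac1K\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a).
$$
We will choose the parameters so that $\Delta\le1/64$. Summing over the $Qm$ stages, the expected number of right visits is then at most $U/K+U/8\le5U/8$.

At most $Q/8$ rooms are exhausted during these visits, and $j^*$ is independent of the auxiliary run. So the true and auxiliary runs can be coupled to agree with probability at least $7/8$. In the true environment, the expected number of wrong visits is therefore at least $U/4$. The number $F$ of failures among the $U$ visits satisfies
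$$
\mathbb EF\ge U\big(p_0+(p_1-p_0)/4\big). \tag{6}
$$
Each failure causes expected damage $M$.

*Part 1.* Take $p_0=0$, $p_1=1/512$ and $\tau=8K$. The laws $\mathbb P_0$ and $\mathbb P_a$ can be coupled until action $a$ fails in the chosen stage. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le p_1\mathbb E_0v_a$, and $\Delta\le p_1\tau/K=1/64$. By (6), the expected damage is at least $MQmK/2048$.

*Part 2.* Take $p_0=K/(2^{20}\varepsilon^2\tau)$ and $p_1=(1+16\varepsilon)p_0$, with $\tau$ large. Then
$$
\mathrm{kl}(p_1,p_0)\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le512\,\varepsilon^2p_0.
$$
The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\mathbb E_0[v_a]\,\mathrm{kl}(p_1,p_0)$. By the inequalities of Pinsker and Jensen,
$$
\Delta\le\sqrt{\tau\,\mathrm{kl}(p_1,p_0)/(2K)}\le1/64.
$$

Let $\sigma$ be the time at which the $U$-th visit, and any stay in the pit that it causes, are over. Then $\mathbb E\sigma\le U+Q+(M+Q)\mathbb EF$. As $\tau\to\infty$, the product $Up_0$ is constant, $\mathbb EF\le17Up_0$, and $\mu\to0$. So, uniformly over learners, (6) gives
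$$
\mathbb E[E_\varepsilon]\ge M\,\mathbb EF-(1+\varepsilon)\mu\,\mathbb E\sigma\ge3\varepsilon MUp_0-o(1)=\frac{3MQmK}{2^{23}\varepsilon}-o(1).
$$

Both bounds hold on average over the random environment, and hence for some fixed one. ∎

**Remark 2.** Let every action in every room fail surely, except for one uniformly chosen pair that never fails. This is an ordinary MDP with $J^*\le M$. Any learner fails at least $(QK-1)/2$ times on average, so its expected damage is $\Omega(nKM)$.

### B. Proof of Theorem 4, part 1

We first show that certificates survive small relative perturbations. This is a version for certificates of a phenomenon known for values [16].

**Lemma 2.** Let $\beta=1+1/n$. For every $h:\mathcal S\to[0,M]$ there is $h':\mathcal S\to[0,eM]$ with the following property. Let $s\in\mathcal S$, and let finitely many outcomes $(d_j,s_j)$ have weights $\omega_j\ge0$ with
$$
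\sum_j\omega_j\big(d_j+h(s_j)-h(s)\big)\le0.
$$
If $\omega_j\le\omega_j'\le\beta\omega_j$ for all $j$, then the same inequality holds for $\omega'$ and $h'$.

*Proof.* Let $y_1<\dots<y_m$ be the values of $h$. Let $f$ be the concave piecewise linear function with $f(y_1)=0$ and slope $\beta^{m-l}$ on $[y_l,y_{l+1}]$. Put $h'=f\circ h$, so that $h'\le\beta^nM\le eM$.

Suppose $h(s)=y_l$, and write $\Delta_j=h(s_j)-h(s)$ and $\sigma=\beta^{m-l}\ge1$. By concavity, $h'(s_j)-h'(s)\le\sigma\Delta_j^+-\sigma\beta\Delta_j^-$. Therefore
$$
\sum_j\omega'_j\big(d_j+h'(s_j)-h'(s)\big)\le\sigma\beta\sum_j\omega_j\big(d_j+\Delta_j^+-\Delta_j^-\big)\le0. \qquad ∎
$$

The inequalities are homogeneous in the weights. So the lemma also applies when $\omega_j/\beta\le\omega'_j\le\omega_j$, and normalization does not matter.

We also use a standard bound from real algebraic geometry [17]. Consider a solvable system of polynomial equations and weak inequalities of degree at most two, in $k$ real variables, with integer coefficients of at most $\tau$ bits. It has a solution of norm at most $2^{\tau2^{O(k)}}$. The logarithm of the number of constraints is absorbed in this bound, since at most $2^{O(\tau k^2)}$ of them are distinct.

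*Existence of a certificate.* Repeat the proof of Theorem 3 with the value of the one-step matrix game in place of $\min_a\sup_p$. By the minimax theorem, we obtain a stationary randomized policy $\pi$ and $h:\mathcal S\to[0,M]$ such that
$$
\sum_{a,d,s'}\pi(a|s)\,p(d,s'|s,a,u)\,\big(d+h(s')-h(s)\big)\le0\qquad\text{for all }s,u. \tag{7}
$$

*Bounding the smallest action probability.* Let $\ell=\lceil\log_2(n/\rho)\rceil$. Round every entry of $p$ up to a multiple of $2^{-\ell}$, obtaining $\tilde p$ with $p\le\tilde p\le\beta p$. By Lemma 2, (7) holds for $\tilde p$ with a certificate of height $eM$.

Now regard $\pi$ and $h$ as unknowns. Impose (7) for $\tilde p$, the simplex constraints on $\pi$, and $0\le h\le\lceil eM\rceil$. Fix the support of $\pi$, and add variables $y(s,a)$ with $\pi(a|s)y(s,a)=1$ on that support.

This system is solvable and quadratic, with $k\le3nK$ and $\tau=O(\log(nM/\rho))$. So it has a solution in which every nonzero $\pi(a|s)$ is at least $1/\Gamma$, where
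$$
\log\log\Gamma=O\big(nK+\log\log(M/\rho)\big).
$$

*A finite class.* Round the nonzero probabilities of this solution up to integer powers of $\beta$, and normalize. Then replace $\tilde p$ by $p$. Two more applications of Lemma 2 show that the resulting policy is $(0,28M)$-certified in the true game.

Each of its $nK$ unnormalized weights takes one of $O(n\log\Gamma)$ known values. It therefore belongs to a known class with $\log N=O(nK(nK+\log\log(M/\rho)))$. Theorem 1 with $\varepsilon=1$ finishes the proof. ∎

### C. Proof of Theorem 4, part 2

*The game.* Fix an integer $k\ge1$, and put $G=6k$ and $\varrho=G^{-2^{k+1}}$. Draw $I$ uniformly from $\{0,\dots,2^k-1\}$ and set $x=\varrho G^{2I+1}$.

There is an initial state and an absorbing safe state. Moving to the latter is called *exiting*. The actions are 0 and 1. In the initial state the outcomes are as follows, and the system stays there unless it exits.

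| | action 0 | action 1 |
|---|---|---|
| $u=0$ | nothing | nothing |
| $u=1$ | exit with probability $x$ | damage |
| $u=2$ | damage with probability $\varrho$ | exit with probability $\varrho/x$ |

All nonzero probabilities are at least $\varrho$. If action 1 is played with odds $x$, then damage and exit are equally likely under every $u$. Hence $J^*\le1$.

*The disturbance.* A randomized learner is described by $q_t$, its probability of action 1 given its past actions and observations. The disturbance plays $k$ stages of $8/\varrho$ rounds each.

In stage $l$, the leading $l-1$ bits of $I$ determine a dyadic interval. Let $I_l$ be the least element of its upper half, and let $\theta=\varrho G^{2I_l}\in[\varrho,1]$. If bit $l$ is 0, then $x\le\theta/G$. If it is 1, then $x\ge G\theta$. Call a round *high* if $q_t\ge\theta(1-q_t)$, and *low* otherwise.

Until the first damage of the stage, the disturbance *attacks* as follows:

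- if bit $l$ is 0, it plays $u=1$ in high rounds;
- if bit $l$ is 1, it plays $u=2$ in low rounds.

In all other rounds it plays $u=0$. In an attacked round, the probability of damage is at least $\varrho/2$, and the probability of exit is at most $1/G$ times the probability of damage.

*Damage per stage.* Consider an auxiliary process in which exits are recorded, but are neither executed nor shown to the learner. In it, bit $l$ is independent of the earlier bits and of the visible history before stage $l$. Condition on these.

Couple stage $l$, until its first damage, with a run that has no attacks in that stage. If the stage has no damage, one of two events occurs:

- The run without attacks has fewer than $4/\varrho$ rounds of the attacked type. This holds for at most one value of bit $l$, so it has probability at most $1/2$.
- There are $4/\varrho$ attacked rounds without damage. This has probability at most $e^{-2}$.

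So each stage causes damage with probability at least $1/2-e^{-2}>1/3$. The auxiliary damage is at most $k$, and its mean is at least $k/3$.

*Conclusion.* The probability that any exit is recorded is at most $k/G=1/6$. The true process agrees with the auxiliary one until the first exit. Its expected damage is therefore at least $k/3-k/6=k/6$, and this holds for some fixed $I$.

For small $\rho$, the choice $k=\lfloor\frac12\log_2\log(1/\rho)\rfloor$ gives $\varrho\ge\rho$. ∎
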